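# Tuning Learned Bloom Filters from a Test Set, and Optimal Rates by Club Sandwiching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal parameters of a learned Bloom filter depend on the query distribution, which is normally seen only through a test set. We determine, up to constant factors, how much this costs. With $N$ test queries and a benchmark false positive rate $F\ge 1/N$, we show that: (1) the best sandwiched filter can be matched to within $O(\log\log(16+NF)/N)$, where the existing analysis gives order $N^{-1/2}$; (2) no method that outputs a sandwich achieves this, but one more backup filter suffices; (3) a single method competes with the best monotone partitioned filter for every number of regions at once, never losing more than $O(F^{1/3}N^{-2/3})$; and (4) for a fixed memory budget these rates are optimal, even among data structures that are not built from Bloom filters.

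## 1 Introduction

In "A Model for Learned Bloom Filters, and Optimizing by Sandwiching" [1], Mitzenmacher gave a mathematical account of the learned Bloom filter of Kraska et al. [2]. He proved that a test set predicts the false positive rate of such a filter, and he found the best division of memory in a sandwiched filter once the error rates of the learned function are known. Later work has improved the filter, but its optimality results still take the query distribution as given. Here we treat the two questions together, and ask how good a filter can be built from a test set of a given size.

We first recall the structure informally. A learned function assigns a score to each query, with high scores suggesting membership in the key set. Thresholds cut the scores into regions, and Bloom filters let through some fraction of the non-keys in each region. A sandwich has two regions, and a partitioned filter has $k$. We call a design *monotone* if higher scores are let through at least as often as lower ones. *Tuning* means choosing the thresholds and the filter sizes within a memory budget.

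Let $F_k$ be the false positive rate of the best monotone design with $k$ regions, tuned with full knowledge of the query distribution. Our main result is that, from $N$ test queries and with the same memory, one can achieve the rate
$$
F_k+O\!\left(\frac{\Lambda(k,NF_k)+\ln(1/\delta)}{N}\right),\qquad
\Lambda(k,n)=\min\Big\{k\ln\ln\Big(16+\frac{n}{k^3}\Big),\ 1+n^{1/3}\Big\},
$$
with probability $1-\delta$, for all $k$ simultaneously. Nothing is assumed about the query distribution or the quality of the scores. We also prove that the term $\Lambda$ is necessary for every $k\ge2$.

One way to read this is to fix the budget and count the test queries needed to come within a factor $1+\gamma$ of a benchmark rate $F$, in expectation, for small $\gamma$.

| Benchmark | Method | Test queries |
|---|---|---|
| best sandwich | Theorem 4 of [1] | $O(1/(\gamma F)^2)$, times the logarithm of the number of candidates |
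| best sandwich | best method that outputs a sandwich | $\Theta(1/(\gamma^2F))$ |
| best sandwich | best method | $\Theta(\log\log(1/\gamma)/(\gamma F))$ |
| best monotone design of any size | best method | $\Theta(1/(\gamma^{3/2}F))$ |

The last three rows are proved here. The third is attained by a filter with two thresholds and three layers of Bloom filters, which we call a *club sandwich*. Estimating a probability $F$ to within a factor $1+\gamma$ takes on the order of $1/(\gamma^2F)$ samples. A learned Bloom filter can therefore be tuned much more accurately than its false positive rate can be measured by counting errors.

## 2 Review: Learned Bloom Filters

### 2.1 Definition of the Data Structure

We use the model of [1]. There are $m$ keys $\mathcal K$, a learned function $f$, and a budget of $bm$ bits for Bloom filters. A Bloom filter with $j$ bits per stored key has false positive rate $\alpha^j$. Here $\alpha\approx0.6185$ for the standard construction and $\alpha=1/2$ for a space-optimal one. As in [1], rates are averaged over the hash functions, and the budget does not include the description of $f$ or of the thresholds.

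Scores have finite precision. We merge all scores below the lowest score of a key into *cell* $0$, and number the remaining scores as cells $1,\dots,M$ in increasing order. None of our error bounds depends on $M$. Let $p_i$ be the fraction of keys in cell $i$, and let $q_i$ be the probability that a non-key query falls in cell $i$. For a function $g$ on cells, write $Q(g)=\sum_i q_ig(i)$.

**Definition 1.** A *profile* is a function $\phi:\{0,\dots,M\}\to[0,1]$ with $\phi(0)=0$. Its *regions* are the maximal intervals of $\{1,\dots,M\}$ on which it is constant, and its *thresholds* are the boundaries between them. It is *monotone* if it is nondecreasing, and *feasible* if
$$\sum_{i:\,p_i>0}p_i\log_\alpha\phi(i)\le b .$$
We let $F_k$ be the minimum of $Q(\phi)$ over feasible monotone profiles with at most $k$ regions, for $1\le k\le\infty$.

To implement a profile, store the keys of each region in a Bloom filter whose false positive rate is the value of $\phi$ there, and reject queries in cell $0$. The result has no false negatives and has false positive rate $Q(\phi)$. It meets the budget exactly when $\phi$ is feasible.

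A sandwich has an initial filter of $b_1m$ bits, and a backup filter of $b_2m$ bits for the fraction $p$ of keys that score below its threshold. It accepts non-keys with probability $\alpha^{b_1}$ above the threshold and $\alpha^{b_1+b_2/p}$ below it. These two levels cost $b_1+b_2$ bits per key in Definition 1. So sandwiches are the monotone profiles with at most two regions, apart from the free rejection of cell $0$. In particular, $F_2$ is at most the rate of the best sandwich over all thresholds and all divisions of memory, with equality when $q_0=0$.

### 2.2 Known Guarantees and Their Limitations

Theorem 4 of [1] concerns one fixed filter. It says that the empirical false positive rates on two samples of size at least $N$ from the same distribution differ by $\epsilon$ or more with probability $e^{-\Omega(\epsilon^2N)}$. A union bound then allows tuning over a finite list of candidates, with a loss of order $N^{-1/2}$.

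Dai and Shrivastava [3] and Vaidya et al. [4] introduced designs with many regions. The analysis in [4] finds the optimal rates for the regions when the score distribution of the queries is known, and Sato and Matsui [5] give faster algorithms for that optimization. Bercea, Houen, and Pagh [6] prove upper and lower bounds on space, given access to the key and query probabilities or to constant-factor approximations of them. We know of no earlier work that determines the loss from tuning on a sample.

Several of our ideas come from statistics. An iterated logarithm appears in the work of Gao, Han, and Zhang [7], who show that the minimax squared error for a monotone signal with $k$ pieces and $N$ coordinates has order $k\log\log(16N/k)$. We adapt their hard instances, and like them we use dyadic maximal inequalities and a penalty on the number of pieces. The cube-root rate for monotone signals is classical [8], and Bellec [9] gives bounds with leading constant one for monotone least squares. Our two-step rule follows Audibert's star algorithm [10], and we use the offset symmetrization of Liang, Rakhlin, and Sridharan [11]. That staying inside a non-convex class can force slow rates goes back to Lee, Bartlett, and Williamson [12].

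The filter problem asks for more than these results supply. False positive rates are small, so the bounds must depend on the number $NF$ of false positives expected in the test set. In addition, the lower bounds must cover every possible use of the memory.

## 3 What a Test Set Guarantees

### 3.1 Definitions and Notation

The test set consists of $N$ independent non-key queries, independent of $f$, with cells $X_1,\dots,X_N$. Put
$$T(g)=\sum_{t=1}^N g(X_t),\qquad d(\phi,\psi)=T\big((\sqrt\phi-\sqrt\psi)^2\big).$$
Thus $T(\phi)$ is the expected number of false positives on the test set, and it can be computed without building the filter. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We set $\Lambda(\infty,n)=1+n^{1/3}$. For $j\ge1$, the function $\Lambda(j,n)$ is at least $1$, is nondecreasing in both arguments, and satisfies
$$
\Lambda(j+j',n)\le\Lambda(j,n)+\Lambda(j',n),\qquad
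\Lambda(j,2n)\le2\Lambda(j,n),\qquad
\Lambda(j,n+y)\le\Lambda(j,n)+y^{1/3}. \tag{1}
$$
To check this, let $\lambda(z)=\ln\ln(16+z)$. Monotonicity in $j$ follows from $3z\lambda'(z)\le1\le\lambda(z)$. The first inequality holds because $\Lambda(j,n)/j$ is nonincreasing in $j$. The other two follow from concavity and from $\lambda(z)\le\lambda(0)+z^{1/3}$. This last bound also gives $j\lambda(n/j^3)\le3\Lambda(j,n)$ when $j\le n^{1/3}$.

We use the following form of symmetrization, as in [11]. The $\sigma_t$ are independent uniform signs.

**Lemma 2.** Let $(u,\omega)$ range over a bounded family of pairs of functions on cells, and put
$$Z=\sup\,\big[NQ(u)-T(u)-NQ(\omega)-T(\omega)\big],\qquad Z'=\sup\sum_t\big[\sigma_tu(X_t)-\omega(X_t)\big].$$
Then $\mathbf E\,e^{\beta Z}\le \mathbf E\,e^{2\beta Z'}$ for all $\beta>0$.

**Proof:** Take an independent copy $X'_1,\dots,X'_N$ of the sample. By Jensen's inequality,
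$$\mathbf E\,e^{\beta Z}\le\mathbf E\exp\Big(\beta\sup\sum_t\big[u(X_t')-u(X_t)-\omega(X_t')-\omega(X_t)\big]\Big).$$
Swapping $X_t$ and $X_t'$ at random multiplies $u(X_t')-u(X_t)$ by $\sigma_t$ and does not change the expectation. Split the supremum into its primed and unprimed parts, and apply Cauchy–Schwarz. ∎

### 3.2 Measuring a Filter

We start with a relative-error bound of a standard type. It holds for all monotone designs at once, with no union bound over candidates.

**Lemma 3.** Let $0<\eta<1$ and $x>0$. With probability at least $1-4e^{-x}$, every monotone profile satisfies
$$|NQ(\phi)-T(\phi)|\le\eta\,\big(NQ(\phi)+T(\phi)\big)+2x/\eta .$$

**Proof:** Apply Lemma 2 with $u=\phi$ and $\omega=\eta\phi$. List the test points by decreasing score, and let $W(t)$ be the sum of the first $t$ signs. The values of $\phi$ along this list form a convex combination of indicators of prefixes. Hence $Z'\le\max_{t\ge0}(W(t)-\eta t)$.

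The process $e^{2\eta(W(t)-\eta t)}$ is a supermartingale, so $\Pr(Z'>y)\le e^{-2\eta y}$ and $\mathbf E\,e^{\eta Z'}\le2$. It follows that $\Pr(Z>2x/\eta)\le2e^{-x}$. The same argument applies to $u=-\phi$. ∎

Taking $\eta$ of order $\gamma$ shows that the sandwich minimizing $T$ is within a factor $1+\gamma$ of $F_2$ after $O(1/(\gamma^2F_2))$ test queries.

### 3.3 Comparing Two Filters

Tuning requires only that we compare designs, and the errors in measuring two similar designs largely cancel. The next theorem quantifies the cancellation. It is the main technical step of the paper.

**Theorem 4.** Fix a monotone profile $\psi$ with at most $k$ regions, and let $x\ge1$. With probability at least $1-e^{-x}$, for every $\ell$ and every monotone profile $\phi$ with at most $\ell$ regions,
$$NQ(\phi-\psi)\le T(\phi-\psi)+\tfrac16\,d(\phi,\psi)+C_1\big(\Lambda(k+\ell,NQ(\psi))+x\big),$$
where $C_1$ is an absolute constant.

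**Proof:** Let $n=\max\{1,NQ(\psi)\}$ and $S=\lfloor n^{1/3}\rfloor$. Fix an integer $s$ with either $k<s<S$ or $s=S$. In the first case, let $\phi$ range over the monotone profiles with at most $s$ regions. In the second, let it range over all monotone profiles. Put $L=\ln(16+n/s^3)$. Then $\ln L\ge1$, and $L\le\ln24$ when $s=S$.

We will show that, with probability at least $1-2e^{-x}$,
$$\sup_\phi\Big[NQ(\phi-\psi)-T(\phi-\psi)-\tfrac16d(\phi,\psi)\Big]\le C(s\ln L+x). \tag{2}$$
To deduce the theorem, replace $x$ by $x+s+1$ and take a union bound over $s$. For a given $\ell$, use $s=\min\{k+\ell,S\}$, for which $s\ln L\le3\Lambda(k+\ell,n)\le3\Lambda(k+\ell,NQ(\psi))+3$.

*Rounding $\psi$.* Let $R=\sqrt{n/s}\ge s$, and define
$$\psi'=\big(\lfloor R\sqrt\psi\rfloor/R\big)^2,\qquad g=\psi-\psi' .$$
Then $0\le g\le2\sqrt\psi/R$, so $NQ(g^2)\le4s$.

Call the level sets of $\psi'$ in $\{0,\dots,M\}$ *segments*, and let $a_j$ be the value on segment $j$. There are at most $4s$ segments. Indeed, there are at most $k+1\le s$ if $s<S$, and at most $R+1\le\sqrt8\,s+1$ if $s=S$. The positive $a_j$ are distinct numbers of the form $(i/R)^2$, so
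$$\sum_{j:\,a_j>0}\ln\frac1{a_j}\le2\sum_{i=1}^{4s}\ln\frac{4R}{i}\le8s\ln\frac{eR}{s}\le CsL. \tag{3}$$

*Reducing to random signs.* Let $h=\phi-\psi'$ and $H=(\sqrt\phi-\sqrt\psi)^2$. Pointwise, $h^2\le8H+2g^2$ and $|h|\le\phi+\psi\le2H+3\psi$. Hence the function
$$\omega=\frac{h^2+|h|/n}{120}$$
satisfies $2\omega\le H/6+g^2+\psi/n$. The bracket in (2) is therefore at most
$$\big[NQ(h)-T(h)-2T(\omega)\big]+\big[T(g+g^2+\psi/n)-NQ(g)\big].$$

The second bracket does not involve $\phi$. It has mean at most $4s+1$ and variance at most $32s+2$, and its independent summands lie in $[0,3]$. By Bernstein's inequality, it is at most $C(s+x)$ with probability $1-e^{-x}$.

The supremum of the first bracket is the variable $Z$ of Lemma 2, with $u=h+\omega$. The map $y\mapsto y+(y^2+|y|/n)/120$ is increasing and $2$-Lipschitz on $[-1,1]$, and it fixes $0$. So $u$ is nondecreasing on each segment, and $\omega\ge c_0(u^2+|u|/n)$ with $c_0=1/480$. Splitting $u$ into its positive and negative parts gives $Z'\le Z_++Z_-$, where
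$$Z_\pm=\sup_\phi\sum_t\Big[\pm\sigma_tu^\pm(X_t)-c_0u^\pm(X_t)^2-c_0u^\pm(X_t)/n\Big].$$
We now condition on the test set and bound $Z_+$. The argument for $Z_-$ is the same, with the signs negated and the order within each segment reversed.

*Grouping the jumps by scale.* List the $N_j$ test points of segment $j$ by decreasing score, and let $W_j(t)$ be the sum of their first $t$ signs. Along this list $u^+$ takes values $v_1\ge\dots\ge v_{N_j}\ge0$. Put $v_{N_j+1}=0$, and call $v_t-v_{t+1}$ a *drop*.

The drops with $t<N_j$ sum to at most $2$ over all segments together, because $\phi$ increases by at most $1$. If $s<S$, at most $s$ of them are nonzero.

For each pair $(j,l)$ with $1\le2^l\le N_j$, define
$$D_{jl}=\sum_{2^l\le t<2^{l+1}}(v_t-v_{t+1}),\qquad Y_{jl}=2^{-l/2}\max_{t<2^{l+1}}|W_j(t)|,$$
where $t\le N_j$ throughout. Only $D_{jl}$ depends on $\phi$.

Summation by parts gives $\sum_t\sigma_tv_t\le\sum_l2^{l/2}D_{jl}Y_{jl}$. Since $v_t\ge\sum_{l:\,2^l\ge t}D_{jl}$, we also have $\sum_tv_t\ge\sum_l2^lD_{jl}$ and $\sum_tv_t^2\ge\sum_l2^lD_{jl}^2$. So the sum defining $Z_+$ is at most $\sum_{j,l}G_{jl}$, where
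$$G_{jl}=2^{l/2}D_{jl}Y_{jl}-c_02^lD_{jl}^2-c_02^lD_{jl}/n\ \le\ 120\,Y_{jl}^2 .$$
We divide the pairs into three types and assign a number $\theta_{jl}$ to each pair.

- A pair is *short* if $2^l\le s^2$ and $2^{l+1}\le N_j$. Set $\theta_{jl}=s^22^{-l}/2$. If $Y_{jl}^2\le2\theta_{jl}$ then $G_{jl}\le sD_{jl}$, so in all cases $G_{jl}\le sD_{jl}+240(Y_{jl}^2-\theta_{jl})_+$. The terms $sD_{jl}$ sum to at most $2s$.
- A pair is *long* if $2^l>n^2$. Set $\theta_{jl}=c_0^22^l/(2n^2)$. If $Y_{jl}^2\le2\theta_{jl}$ then $G_{jl}\le0$, so in all cases $G_{jl}\le240(Y_{jl}^2-\theta_{jl})_+$.
- The other pairs are *middle* pairs. Set $\theta_{jl}=64\ln L$. Then $G_{jl}\le120\,\theta_{jl}\mathbf 1[D_{jl}>0]+120(Y_{jl}^2-\theta_{jl})_+$.

*Counting the middle pairs.* Segment $j$ has at most $2+\log_2(1+\min\{N_j,n^2\}/s^2)$ middle pairs. For the segment with $a_j=0$ this is at most $CsL$, because $\ln n\le L+3\ln s$. For the other segments we use
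$$1+\frac{N_j}{s^2}\le\frac1{a_j}\Big(1+\frac n{s^3}\Big)\Big(1+\frac{sa_jN_j}{n}\Big).$$
Let $\Xi=sT(\psi)/n$. Taking logarithms, and using (3) and $\sum_ja_jN_j\le T(\psi)$, we find that there are at most $C(sL+\Xi)$ middle pairs.

If $s<S$, at most $5s$ pairs have $D_{jl}>0$, counting the final drop of each segment. If $s=S$, then $L$ is bounded, and there are at most $C(s+\Xi)$ middle pairs altogether. In both cases,
$$Z_+\le C(s\ln L+\Xi)+240\sum_{j,l}(Y_{jl}^2-\theta_{jl})_+ . \tag{4}$$

*Averaging over the signs.* We claim that every set $\mathcal A$ of pairs satisfies
$$\mathbf E_\sigma\exp\Big(\frac1{64}\sum_{(j,l)\in\mathcal A}Y_{jl}^2\Big)\le3^{|\mathcal A|}. \tag{5}$$
Let $V_{ji}$ be $2^{-i/2}$ times the largest absolute partial sum of the signs in positions $2^i,\dots,\min\{2^{i+1}-1,N_j\}$ of segment $j$. These variables are independent. Hoeffding's maximal inequality gives $\Pr(V_{ji}>y)\le2e^{-y^2/2}$, so $\mathbf E\,e^{V_{ji}^2/4}\le3$.

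We have $Y_{jl}\le\sum_{i\le l}2^{(i-l)/2}V_{ji}$, and hence $Y_{jl}^2\le4\sum_{i\le l}2^{(i-l)/2}V_{ji}^2$ by Cauchy–Schwarz. The exponent in (5) is therefore at most $\sum_{j,i}\beta_{ji}V_{ji}^2/4$, with $0\le\beta_{ji}\le1$ and $\sum\beta_{ji}\le|\mathcal A|$. Independence and Jensen's inequality give (5).

A sum of positive parts is the largest sum over a subset $\mathcal A$ of the terms. Summing over all $\mathcal A$ and using (5),
$$\mathbf E_\sigma\exp\Big(\frac1{64}\sum_{j,l}(Y_{jl}^2-\theta_{jl})_+\Big)\le\prod_{j,l}\big(1+3e^{-\theta_{jl}/64}\big)\le e^{C(s+\Xi)}.$$
For the last step, note that within a segment the short and the long $\theta_{jl}$ each form a geometric sequence bounded below by a positive constant. They contribute $O(1)$ per segment to $\sum e^{-\theta_{jl}/64}$, while each middle pair contributes $1/L$.

With (4) and Jensen's inequality, this gives $\mathbf E_\sigma e^{cZ_\pm}\le e^{s\ln L+\Xi}$ for a small enough $c$. Since $s\psi/n\le1$, we have $\mathbf E\,e^\Xi\le(1+2sQ(\psi)/n)^N\le e^{2s}$. Cauchy–Schwarz and Lemma 2 now yield $\mathbf E\,e^{cZ/4}\le e^{s\ln L+2s}$, and Markov's inequality completes the proof of (2). ∎

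## 4 Club Sandwiched Learned Bloom Filters

### 4.1 The Club Sandwich Structure

Theorem 4 charges $d(\phi,\psi)/6$ for choosing a profile far from the benchmark $\psi$. To pay this charge, the chosen profile must beat $\psi$ on the test set by a margin that grows with its distance from $\psi$.

Bloom filters offer a natural source of such a margin. Given two designs $\phi$ and $\psi$, build each with half its memory, and accept a query only if both accept it. The combined profile is $\sqrt{\phi\psi}$. It is feasible and monotone if $\phi$ and $\psi$ are, it uses only their thresholds, and
$$T\big(\sqrt{\phi\psi}\big)=\tfrac12\big(T(\phi)+T(\psi)-d(\phi,\psi)\big). \tag{6}$$
So when the test set cannot decide between two different sandwiches, stacking them does better on it than either. The stack has two thresholds, and it can be built from an initial filter and two backup filters. This suggests the following rule.

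**Definition 5.** The *club sandwich rule* of order $k$ has two steps.

1. Let $\phi_1$ minimize $T$ over the feasible monotone profiles with at most $k$ regions.
2. Output a profile $\phi_2$ that minimizes $T$ over the feasible monotone profiles with at most $k-1$ thresholds other than those of $\phi_1$.

The output has at most $2k-1$ regions. The rule needs no knowledge of $F_k$ and has no constants to set.

### 4.2 Analyzing Club Sandwiched Learned Bloom Filters

**Theorem 6.** For every key set, learned function, budget, and query distribution, and every $1\le k\le\infty$, the club sandwich rule of order $k$ satisfies
$$Q(\phi_2)\le F_k+C\,\frac{\Lambda(k,NF_k)+\ln(1/\delta)}{N}$$
with probability at least $1-\delta$. In particular, $\mathbf E\,Q(\phi_2)\le F_k+C\Lambda(k,NF_k)/N$.

**Proof:** We may assume $k\le M$. Let $\psi$ attain $F_k$, and put $\Delta=T(\psi)-T(\phi_2)$. Note that $T(\phi_1)\le T(\psi)$.

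Both $\sqrt{\phi_1\psi}$ and $\sqrt{\phi_1\phi_2}$ are candidates in the second step. Comparing $\phi_2$ with each of them and using (6) gives
$$d(\phi_1,\psi)\le2\Delta,\qquad d(\phi_1,\phi_2)\le T(\phi_1)-T(\phi_2)\le\Delta .$$
Since $\sqrt d$ obeys the triangle inequality, $d(\phi_2,\psi)\le(1+\sqrt2)^2\Delta\le6\Delta$. Hence $T(\phi_2-\psi)+d(\phi_2,\psi)/6\le0$.

Now apply Theorem 4 with $\ell=2k$ and $x=1+\ln(1/\delta)$, and use (1). Integrating the tail gives the bound in expectation. ∎

For a sense of scale, suppose the best sandwich has rate $10^{-3}$ and we wish to come within one percent of it. Ignoring constant factors throughout, the guarantee of [1] calls for $10^{10}$ test queries, Lemma 3 calls for $10^7$, and Theorem 6 calls for about $10^5$.

### 4.3 Choosing the Number of Regions

More regions lower the benchmark $F_k$ but are harder to tune. The test set can make this choice for us. Write $\ell(\phi)$ for the number of regions of $\phi$, and let $A=6C_1$.

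**Theorem 7.** Let $\phi$ minimize $T(\phi)+A\Lambda(\ell(\phi),T(\phi))$ over all feasible monotone profiles. With probability at least $1-\delta$,
$$Q(\phi)\le\min_{1\le k\le\infty}\Big\{F_k+C\,\frac{\Lambda(k,NF_k)+\ln(1/\delta)}{N}\Big\}.$$

**Proof:** The minimizing $k$ is not random, so we fix it, and we may assume $k\le M$. Let $\psi$ attain $F_k$. Put $n=NF_k$, $\ell=\ell(\phi)$, and
$$\Delta=T(\psi)-T(\phi),\qquad \pi=A\Lambda(\ell,T(\phi)),\qquad \pi'=A\Lambda(k,T(\psi)).$$
Comparing $\phi$ with $\psi$ gives
$$\pi\le\Delta+\pi',\qquad\text{and hence}\qquad|\Delta|\le\Delta+2\pi'. \tag{7}$$

The profile $\sqrt{\phi\psi}$ has at most $k+\ell$ regions, and its value of $T$ is at most $\min\{T(\phi),T(\psi)\}+|\Delta|$. By (1), its penalty is at most $\pi+\pi'+2A|\Delta|^{1/3}$. Comparing $\phi$ with this profile and using (6) gives
$$d(\phi,\psi)\le\Delta+2\pi'+4A|\Delta|^{1/3}. \tag{8}$$

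Let $x=\ln(5/\delta)$. With probability at least $1-\delta$, the conclusions of Theorem 4 and of Lemma 3 with $\eta=1/3$ both hold. The latter gives $T(\psi)\le2n+9x$ and $n\le2T(\psi)+9x\le2T(\phi)+2|\Delta|+9x$. By (1),
$$\pi'\le C\big(\Lambda(k,n)+x\big),\qquad C_1\Lambda(\ell,n)\le\pi/3+C\big(|\Delta|^{1/3}+x\big).$$
Substituting these bounds into Theorem 4, and then using (7) and (8),
$$
\begin{aligned}
NQ(\phi-\psi)&\le-\Delta+\tfrac16d(\phi,\psi)+\tfrac13\pi+C\big(|\Delta|^{1/3}+\Lambda(k,n)+x\big)\\
&\le-\tfrac12\Delta+C\big(|\Delta|^{1/3}+\Lambda(k,n)+x\big).
\end{aligned}
$$
Finally, $C|\Delta|^{1/3}\le|\Delta|/2+O(1)\le\Delta/2+\pi'+O(1)$ by (7), so the terms in $\Delta$ cancel. ∎

### 4.4 Additional Club Sandwich Benefits and Limitations

It is observed in [1] that an initial filter limits the damage if the query distribution changes. We can enforce this protection. Suppose no non-key may be accepted with probability above $\rho$, where $\alpha^b\le\rho\le1$. The allowed profiles are exactly those of the form $\rho\phi$ with $\phi$ feasible for the budget $b-\log_\alpha\rho$. Let $F_k^\rho$ be the best rate among the monotone ones with at most $k$ regions. Applying Theorem 6 or 7 to the reduced budget gives the rate
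$$F_k^\rho+C\rho\,\frac{\Lambda(k,NF_k^\rho/\rho)+\ln(1/\delta)}{N} \tag{9}$$
on the sampled distribution, and a rate of at most $\rho$ on every other.

The minimizations take polynomial time, by a variant of the dynamic program of [4]. First merge each cell without keys into the cell below it. In an optimum with the fewest regions, only the top region can have level $1$. Every region at a lower level may be assumed to contain a test point, since otherwise we can raise it for free. By Lagrange multipliers, such a region with key fraction $P_j$ and $T_j$ test points has level $\kappa P_j/T_j$, where $\kappa$ is fixed by the budget.

We enumerate the region at level $1$, if there is one, and the highest region below level $1$. Both $\kappa$ and $T$ then decrease as $\sum_jP_j\ln(P_j/T_j)$ increases. This sum is maximized, over partitions with increasing ratios $P_j/T_j$, by a dynamic program whose state is the last region and the number of new thresholds used. For Theorem 7 it suffices to minimize $T$ once for each number of regions.

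Our guarantees require that the test set was not used to train $f$. We have also made no attempt to optimize the constants, and those produced by the proof of Theorem 4 are large.

## 5 Size of the Test Set

We now show that these rates cannot be improved. Throughout this section $\alpha^b\le1/2$. A fraction $\mu\in(0,1]$ of the queries falls outside cell $0$, and $n=\mu N\ge1$. Varying $\mu$ varies the benchmark rate, and when $\mu=1$ the benchmark $F_2$ is exactly the best sandwich of [1]. A *rule* is any randomized map from $(X_1,\dots,X_N)$ to a profile.

### 5.1 Rules That Output a Sandwich

**Theorem 8.** There are two instances with the same keys and learned function, both with $F_2=\Theta(\mu\alpha^b)$, such that every rule that always outputs a feasible profile with at most two regions has
$$\mathbf E\,Q(\phi)-F_2\ge c\,\alpha^b\sqrt{\mu/N}$$
on one of them.

**Proof:** Use three cells with $p_i=1/3$. Let $(q_1,q_2,q_3)=\mu\,(9,6+t,4)/(19+t)$, where $t=\pm n^{-1/2}$.

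A profile with at most two regions has $\phi(1)=\phi(2)$ or $\phi(2)=\phi(3)$. By the inequality of arithmetic and geometric means, the best feasible rates in these two cases are
$$\frac{3\mu\alpha^b(15+t)^{2/3}}{19+t}\qquad\text{and}\qquad\frac{3\mu\alpha^b(15+3t/2)^{2/3}}{19+t}.$$
Both are attained by monotone profiles with values at most $2\alpha^b\le1$. The first is smaller when $t>0$ and the second when $t<0$, in each case by at least $c\mu\alpha^b/\sqrt n$.

The Kullback–Leibler divergence between the two laws of the test set is at most $N$ times the $\chi^2$ divergence of a single query, and so at most $N\mu t^2/10=1/10$. By Pinsker's inequality, on one of the two instances the rule is in the worse case with probability at least $1/4$. ∎

For fixed $b$ this loss is of order $\sqrt{F_2/N}$. The third region in Theorem 6 is therefore necessary.

### 5.2 Arbitrary Rules and Data Structures

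By a *data structure* we mean any scheme of the following kind. A builder sees the keys, $f$, the test set, and a random string, and writes $\lfloor bm\rfloor$ bits. Queries are answered from these bits, $f$, and the random string, with no false negatives. There is no limit on running time.

**Theorem 9.** Let $2\le k\le\infty$. For arbitrarily large $m$ there is a family of instances with $\mu\alpha^b/2\le F_k\le\mu\alpha^b$ and the following property. Every rule that meets the budget in expectation has
$$\mathbf E\,Q(\phi)-F_k\ge c\,\alpha^b\,\frac{\Lambda(k,n)}{N}$$
on some instance of the family. The rule may output profiles that are not monotone and have any number of regions. When $\alpha=1/2$, the same bound holds for the expected false positive rate of every data structure.

The instances have one key in each of $m$ cells, and $q_i=\mu z_i/m$, where $z\in[1/2,3/2]^m$ has mean $1$. Let $\bar z\in[1/2,1]$ be the geometric mean of $z$. Put
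$$\phi^*(i)=\alpha^b\bar z/z_i\le2\alpha^b,\qquad F^*=Q(\phi^*)=\mu\alpha^b\bar z .$$
The profile $\phi^*$ uses exactly the budget. Suppose a random profile $\phi$ meets the budget in expectation, and let $y_i=\phi(i)/\phi^*(i)$. Then $\mathbf E\sum_i\ln y_i\ge0$. Since $y-1-\ln y\ge(\sqrt y-1)^2$,
$$
\mathbf E\,Q(\phi)-F^*=\frac{F^*}m\,\mathbf E\sum_i(y_i-1)\ge\frac{F^*}m\,\mathbf E\sum_i(\sqrt{y_i}-1)^2\ge\frac{\mu}{2m}\,\mathbf E\sum_i\big(\sqrt{\phi(i)}-\sqrt{\phi^*(i)}\big)^2. \tag{10}
$$
In particular, $F_k=F^*$ whenever $z$ is nonincreasing and takes at most $k$ values.

Inequality (10) says that a good filter reveals $z$, so we choose $z$ to be hard to identify. Split the cells into $w$ equal consecutive blocks, with base values $\beta_j\in[3/4,5/4]$ of mean $1$. Each block takes one of $J\ge4$ *patterns*. Under pattern $a$, on block $j$,
$$z=\beta_j+\epsilon_a(\mathbf 1_{I_a}-t_a),$$
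where $I_a$ is a subset occupying a fraction $t_a\le1/4$ of the block, and $0<\epsilon_a\le1/4$.

**Lemma 10.** Suppose $\epsilon_a^2t_a=\eta^2\le w\ln J/(6n)$ for all $a$. Suppose also that for $a\ne a'$, at least half of one of $I_a,I_{a'}$ lies outside the other. Then every rule that meets the budget in expectation has $\mathbf E\,Q(\phi)-F^*\ge c\mu\alpha^b\eta^2$ for some choice of patterns.

**Proof:** Choose the patterns independently and uniformly, and fix a block. Under pattern $a$, the restriction of $\sqrt{\phi^*}$ to the block lies in the set $\mathcal C_a$ of vectors $\sqrt{\kappa/z}$ with $\alpha^b/2\le\kappa\le\alpha^b$. This set does not depend on the other blocks.

Suppose at least half of $I_a$ lies outside $I_{a'}$. Every vector of $\mathcal C_{a'}$ is constant outside $I_{a'}$. There, every vector of $\mathcal C_a$ takes two values that differ by at least $c\alpha^{b/2}\epsilon_a$, each on a fraction at least $t_a/2$ of the block. So the squared Euclidean distance between $\mathcal C_a$ and $\mathcal C_{a'}$ is at least $c\alpha^b\eta^2m/w$.

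Guess the pattern by choosing the set $\mathcal C_a$ nearest to $\sqrt\phi$. When the guess is wrong, the block contributes at least a quarter of this squared distance to the last sum in (10).

Now condition on the patterns of the other blocks. Compare the law of the test set under pattern $a$ with its law when $z=\beta_j$ on this block. The Kullback–Leibler divergence is at most $N$ times the $\chi^2$ divergence of a single query, which is
$$N\sum_{i\in\text{block}}\frac\mu m\cdot\frac{(z_i-\beta_j)^2}{\beta_j}\le\frac{4n\eta^2}{3w}\le\frac{\ln J}4 .$$
By Fano's inequality, the guess is wrong with probability at least $1-1/4-\ln2/\ln J\ge1/4$. Summing over the blocks in (10) proves the lemma. ∎

**Proof of Theorem 9:** Take
$$w=\min\{\lfloor k/2\rfloor,\lfloor n^{1/3}\rfloor\},\qquad J=4+\lfloor\log_8(n/w^3)\rfloor,\qquad\eta^2=2^{-16}\,\frac{w\ln J}{n},$$
and let $m$ be any multiple of $w4^J$. Set $\beta_j=1+(w+1-2j)/(4w)$ for $1\le j\le w$. For $1\le a\le J$, let $I_a$ be the first $4^{-a}$ fraction of the block, and let $\epsilon_a=2^a\eta$. This geometric family of steps is adapted from [7].

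Since $\ln J\le2^J$, we have $\epsilon_a^2\le2^{-16}(w/n)8^J\le1/(4w)^2$. Consecutive base values differ by $1/(2w)$, so $z$ is nonincreasing. It takes at most $2w\le k$ values, so $F_k=F^*$. Lemma 10 gives a loss of at least $c\alpha^bw\ln J/N$.

It remains to see that $w\ln J\ge c\Lambda(k,n)$. If $w=\lfloor k/2\rfloor$, this follows from $\ln J\ge c\ln\ln(16+n/k^3)$. Otherwise it follows from $w\ge(1+n^{1/3})/4$.

For data structures, we use a version of the counting argument of Carter et al. [13]. Let the universe have rows $0,\dots,m$ of $B$ elements each, and let $f$ equal $i/m$ on row $i$. Choose one key uniformly from each of rows $1,\dots,m$. A query picks row $i$ with probability $q_i$, and then a uniform non-key in that row.

For $i\ge1$, let $\phi(i)$ be the fraction of row $i$ that the data structure accepts. Given the memory and the random string, there are at most $\prod_iB\phi(i)$ possibilities for the key set. Comparing entropies,
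$$m\log_2B\le bm+\mathbf E\sum_{i=1}^m\log_2\big(B\phi(i)\big).$$
This says that $\phi$ meets the budget in expectation for $\alpha=1/2$.

Given the rows of the test queries, the law of $\phi$ does not depend on $z$. So $\phi$ is the output of a rule, and the bound above applies to it. The false positive rate of the data structure is at least $Q(\phi)-1/B$. Take $B$ large enough that $1/B$ is at most half of the bound, and fix a key set for which the rate is at least its average. ∎

Since $NF_k\le n$, Theorem 9 matches Theorems 6 and 7 up to a factor that depends only on the budget, uniformly in $k$, $N$, and $\mu$. The optimal profiles in its proof never exceed $2\alpha^b$. So with the cap $\rho=2\alpha^b$, it matches (9) up to an absolute constant for every budget. Without a cap, we have not determined how the constant depends on $b$.

## 6 Partitions That Are Not Monotone

The partitioned filters of [4] do not require the rates to increase with the score. This freedom helps when the learned function orders some of its scores incorrectly. In the supplemental material we show that the club sandwich rule also competes with these designs. For a fixed budget and $3\le k\le N$, the optimal worst-case loss is then $\Theta(k\log(e+N/k)/N)$. Giving up monotonicity thus turns the iterated logarithm into a logarithm.

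## 7 Conclusion

We have determined the cost of tuning a learned Bloom filter on a test set. For monotone designs, the cost is governed by the number of false positives the test set is expected to contain, and it is much smaller than an argument based on measuring each candidate would suggest. The reason is that two designs can be stacked at half size each. This protects against choosing wrongly between them, and it is why a club sandwich can compete with the best sandwich using less data than any sandwich can. Our analysis treats the learned function as fixed, and it would be interesting to find equally sharp bounds when a single sample must both train the function and tune the filters.

## Supplemental: Derivation for Partitions That Are Not Monotone

Let $\tilde F_k$ be the best rate among all feasible profiles with at most $k$ regions.

**Theorem 11.** The rule of Definition 5, with the word "monotone" deleted, satisfies
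$$Q(\phi_2)\le\tilde F_k+C\,\frac{k\ln(e+N/k)+\ln(1/\delta)}{N}$$
with probability at least $1-\delta$. Conversely, if $\alpha^b\le1/2$ and $3\le k\le N$, every rule that meets the budget in expectation has $\mathbf E\,Q(\phi)-\tilde F_k\ge c\alpha^bk\ln(e+N/k)/N$ on some instance. For $\alpha=1/2$, the lower bound holds for all data structures.

**Proof:** Let $\psi$ attain $\tilde F_k$. The proof of Theorem 6 shows, without using monotonicity, that $T(\phi_2-\psi)+d(\phi_2,\psi)/6\le0$.

Let $\phi$ range over the profiles with at most $2k-1$ regions. Put $h=\phi-\psi$, $\omega=h^2/48$, and $u=h+\omega$. Then $2T(\omega)\le d(\phi,\psi)/6$, so $NQ(\phi_2-\psi)\le Z$ in the notation of Lemma 2.

On the sorted test set, $u$ is constant on each of at most $3k$ intervals, and $\omega\ge u^2/192$. An interval $I$ whose signs sum to $W_I$ therefore contributes at most $48W_I^2/|I|$ to $Z'$. For a fixed partition these terms are independent, and $\mathbf E\,e^{W_I^2/(4|I|)}\le3$. There are at most $(e+eN/(3k))^{3k}$ partitions, so
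$$\mathbf E\,e^{Z'/192}\le e^{Ck\ln(e+N/k)}.$$
Lemma 2 and Markov's inequality give the upper bound.

For the lower bound, apply Lemma 10 with $\mu=1$, all $\beta_j=1$, and
$$w=\lfloor(k-1)/2\rfloor,\qquad J=4+\lfloor\sqrt{N/w}\rfloor,\qquad\eta^2=\frac{w\ln J}{400N}.$$
Let $m$ be a multiple of $wJ$, and let $I_1,\dots,I_J$ divide each block into equal intervals. Then $\epsilon_a^2=J\eta^2\le1/16$, as required.

The vector $z$ is a constant with $w$ raised intervals, so $\phi^*$ has at most $2w+1\le k$ regions and $\tilde F_k=F^*$. Lemma 10 gives a loss of at least $c\alpha^bw\ln J/N\ge c\alpha^bk\ln(e+N/k)/N$. The reduction from data structures to rules in the proof of Theorem 9 applies unchanged. ∎
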